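\documentclass[fleqn,12pt]{article}
\usepackage{alltt,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{The associativity an LRU cache needs for stencil operations
       on favorable arrays of unequal sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We bound the replacement misses in the pointwise evaluation of a stencil
operator that reads a fixed number of column-major arrays on a large
$d$-dimensional grid.
The arrays may differ in size, but each is favorable: its interference lattice
has no short vector.
The array offsets and the order of the computation can be chosen freely.
For the star stencil and a direct-mapped cache whose size $S$ is a power of two,
we construct three arrays that always incur $\Omega(S^{-1/d})$ replacement
misses per grid point. This order is the worst possible.
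A $d$-way cache with least recently used (LRU) replacement can always attain
$O(S^{-1/(d-1)})$, the rate of a fully associative cache, for any fixed stencil
and number of arrays.
An LRU cache with fewer than $d$ ways falls short of this rate by a power of $S$
for suitable arrays and the $5^d$-point box stencil.
Thus the associativity needed in the worst case is exactly the dimension of
the grid.
\end{abstract}

\section{Introduction}
A stencil code does little arithmetic per word, so its speed depends largely on
the traffic between cache and main memory.
Every line of data has to be fetched once.
The remaining traffic consists of replacement misses, and these depend on the
order in which the grid is traversed and on where the arrays fall in the cache.

For a fully associative cache of size $S$ and a large $d$-dimensional grid, the
optimal number of replacement misses per point of a star stencil has order
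$S^{-1/(d-1)}$. The lower bound was proved by Frumkin and Van der Wijngaart
\cite{FV}, and the constants were sharpened by Hupp and Jacob \cite{HJ}.
We call $S^{-1/(d-1)}$ the \textit{ideal rate}.
Limited associativity adds conflicts, which have been described by cache miss
equations \cite{GMM} and reduced by lattice tilings \cite{AHT,FV,FV2},
padding \cite{HONG,RT} and cache partitioning \cite{MA}.
The cache fitting algorithm of \cite{FV} has rate $O(S^{-1/d})$ in a
direct-mapped cache if the interference lattice has no short vector.
It extends to several arrays on two assumptions: the offsets can be chosen, and
\textit{all arrays have the same sizes}.
The arrays then move through the cache in parallel and can be kept apart.
Arrays that differ in halo, staggering or padding do not move in parallel.
The effect of associativity has been analyzed for prescribed access sequences
with random placement \cite{BENDER,MS}, but a stencil code can adapt its order
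to the addresses.
We know of no lower bound on the interference between unequal arrays that
holds for every order.

In this paper we drop the assumption of equal sizes and keep the other
assumptions of \cite{FV}. We obtain three results.
First, in a direct-mapped cache three arrays, none with a short lattice vector,
can force the rate $S^{-1/d}$ for all offsets and all orders.
So the exponent $1/d$ is the true worst case when sizes differ, although the
ideal rate is attainable when they are equal.
Second, an LRU cache with $a<d$ ways can be forced to exceed the ideal rate by a
power of $S$.
Third, $d$ ways suffice for the ideal rate, however large the (fixed) number of
arrays and the stencil diameter are.
The table gives the bounds per grid point on the best offsets and order, for the
worst favorable arrays.
\begin{center}
\begin{tabular}{lll}
ways & lower bound & upper bound (Theorem \ref{th:upper})\\ \hline
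$a=1$ & $S^{-1/d}$ (Theorem \ref{th:direct}) & $S^{-1/d}$\\
$2\le a<d$ & $S^{-1/(d-1)+\delta}$, $\delta>0$ (Theorem \ref{th:lru}) &
             $S^{-a/(a(d-1)+1)}$\\
$a\ge d$ & $S^{-1/(d-1)}$ \cite{FV} & $S^{-1/(d-1)}$
\end{tabular}
\end{center}
The two new lower bounds assume that $S/a$ is a power of two.
The first is for the star stencil. The second is for LRU and the $5^d$-point box
stencil, and it does not match the upper bound.

The threshold has a geometric explanation.
For our examples the cache is a $d$-dimensional torus, and the front between
computed and uncomputed points has one image in this torus for each array.
A small deformation cannot remove a common point of $d$ transversal
hypersurfaces, but it can remove a common point of $d+1$.
The main difficulty in the lower bounds is that an arbitrary order need not
have a regular front.

\section{Cache model and definitions}
The cache has $z$ sets, each holding $a$ lines of $w$ words.
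Its size is $S=azw$, and we put $M=zw$.
The word at address $A$ belongs to line $\lfloor A/w\rfloor$, which can be kept
only in set $\lfloor A/w\rfloor \bmod z$.
Distinct words with addresses congruent modulo $M$ therefore lie in distinct
lines of one set.
Replacement is LRU: a line is evicted when $a$ other lines of its set have been
accessed since its last access.
A \textit{replacement miss} is a miss on a line that has been in the cache
before. We write $\rho$ for their number.

The grid is $G=\prod_{k=1}^d\{0,\dots,g_k-1\}$, with $d\ge2$ and all $g_k\ge S$.
It carries $p$ arrays in disjoint parts of memory.
Array $u_i$ has sizes $n_{ik}\ge g_k$ and offset $o_i$, and the address of
$u_i(x)$ modulo $M$ is
\[
\phi_i(x)=o_i+x_1+n_{i1}x_2+\dots+n_{i1}\cdots n_{i,d-1}x_d \bmod M .
\]
The \textit{interference lattice} of $u_i$ is
$L_i=\{x\in\Z^d : \phi_i(x)=\phi_i(0)\}$.
For vectors, $|x|$ is the maximum norm.
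As in Appendix B of \cite{FV}, the array is \textit{favorable} if
$|x|\ge (M/f)^{1/d}$ for all nonzero $x\in L_i$, where $f$ is a constant.

A stencil is a set $K\subset\{-r,\dots,r\}^d$.
The \textit{star} is $\{0,\pm e_1,\dots,\pm e_d\}$.
An array $q$ is computed on $R=\{x\in G: x+K\subset G\}$, one point at a time.
The step for $x$ reads, once each and in any order, the words $u_i(x')$ with
$1\le i\le p$ and $x'\in x+K$.
A \textit{schedule} is an ordering of these steps. It may depend on the sizes
and offsets. Data are not copied.
We follow \cite{FV} in not counting the stores to $q$. Nothing depends on this:
the lower bounds tolerate the extra traffic, and in the upper bound $q$ can be
one more favorable array.

The letters $c$ and $C$ denote positive constants that depend only on
$d,a,w,r,p,f$ and may change from line to line.
We assume that $M$ is large in terms of these parameters.

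For the lower bounds let $M$ be a power of two, let $b$ be the largest odd
integer with $b^d\le M$, and put
\[
\chi(x)=x_1+bx_2+\dots+b^{d-1}x_d \bmod M .
\]
We say that $u_i$ has \textit{type} $B$, where $B$ is an integer matrix, if
\begin{equation}\label{eq:type}
\phi_i(x+By)=\phi_i(x)+\chi(y)\qquad\text{for all }x,y\in\Z^d .
\end{equation}
The following facts are verified in Appendix B.

\begin{lemma}\label{le:type}
{\rm(i)} Every residue modulo $M$ equals $\chi(y)$ for some
$y\in\{0,\dots,2b-1\}^d$.
A cube of side $n\ge b$ contains at most $Cn^d/M$ points with a given value
of $\chi$.

{\rm(ii)} Suppose that $B^{-1}$ is an integer matrix, $Be_1=e_1$,
$|B^{-1}x|\le3|x|$ for all $x$, and $\chi(B^{-1}e_k)$ is odd for $k<d$.
Then every grid carries an array of type $B$, and this array is favorable
with $f=2\cdot3^d$.
\end{lemma}

We also use the standard isoperimetric inequality in a discrete cube of side
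$n$. If $A$ is a subset with complement $A^c$, and $\partial A$ is the set of grid
edges between the two, then
\begin{equation}\label{eq:iso}
\min(|A|,|A^c|)\le Cn\,|\partial A| .
\end{equation}

\section{A lower bound for direct-mapped caches}\label{sec:direct}
We first ask how many replacement misses a direct-mapped cache must incur when
the offsets and the schedule are chosen as well as possible.

\begin{theorem}\label{th:direct}
Let $a=1$, let $M$ be a power of two, and let $K$ contain the star.
Every grid carries three favorable arrays such that, for all offsets and every
schedule, $\rho\ge c\,|G|\,S^{-1/d}$.
\end{theorem}

The following notions are used here and in the next section.
A point $x$ is a \textit{defect} if, for some $i$, the line containing $u_i(x)$
is fetched more than once. There are at most $w\rho$ defects.
Given a cube $Q\subset R$, let $Z$ be its set of defects, and number its points
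$t(x)=1,\dots,|Q|$ in the order in which they are computed.
Fix a symmetric subset $K_0$ of $K$. In this section it is the star.
The \textit{lifetime} $I(x)$ of $x\in Q$ is the smallest interval containing
$t(x')$ for all $x'\in(x+K_0)\cap Q$.
If $x\notin Z$, then $u_i(x)$ stays in the cache from its read in the first step
of $I(x)$ until its read in the last.

\begin{proof}[Proof of Theorem \ref{th:direct}]
Let $u_1$ have the identity as its type, and let $u_2,u_3$ have the types
\[
B_2x=(x_1,-x_2,\dots,-x_d),\qquad B_3x=(x_1+x_d,-x_2,\dots,-x_d).
\]
Both matrices are involutions and satisfy Lemma \ref{le:type}(ii).
We show that every cube $Q\subset R$ of side $Cb$, for a suitable $C$, contains
at least $cb^{d-1}$ defects.
Since $R$ contains $c|G|/b^d$ disjoint cubes of this size, the theorem follows.
We move the origin to the center of $Q$, which only changes the offsets.

\medskip\noindent\textit{Step a: three conflict maps.}
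If $j\in\{2,3\}$ and $\phi_j(v)=\phi_1(0)$, then by (\ref{eq:type}) the map
$\sigma x=B_jx+v$ satisfies $\phi_j(\sigma x)=\phi_1(x)$ for all $x$.
By Lemma \ref{le:type}(i) there is such a $v$ at distance less than $4b$ from any
given point. Choose three such maps:
\[
\begin{array}{lll}
\alpha: & j=2, & v^\alpha\text{ near }10b\,e_1,\\
\beta:  & j=2, & v^\beta\text{ near }10b\,e_1+120b\,e_d,\\
\gamma: & j=3, & v^\gamma\text{ near }10b\,e_1 .
\end{array}
\]
The square of a map $B_jx+v$ is the translation by $\lambda e_1$, where
$\lambda=2v_1$ if $j=2$ and $\lambda=2v_1+v_d$ if $j=3$.
Hence $\lambda_\alpha,\lambda_\beta,\lambda_\gamma$ lie between $8b$ and $32b$.
On the other hand, $\alpha\beta\gamma\,x=B_3x+v^\gamma+B_2v^\beta+v^\alpha$, so
$(\alpha\beta\gamma)^2$ is the translation by $\lambda_*e_1$ with
\begin{equation}\label{eq:back}
\lambda_*=\lambda_\alpha+\lambda_\beta+\lambda_\gamma+v^\alpha_d-v^\beta_d
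\in(-104b,-16b).
\end{equation}
Let $Q_0$ be the cube $|x|\le200b$.
Choose a concentric cube $Q_1$ that contains the images of $Q_0$ under all
products of at most six of the three maps.
Choose $Q$ to contain the stars of all points of $Q_1$, $\alpha Q_1$,
$\beta Q_1$ and $\gamma Q_1$. Both cubes have side $O(b)$.

\medskip\noindent\textit{Step b: each map has an almost constant direction in time.}
Let $\sigma\in\{\alpha,\beta,\gamma\}$ and $x\in Q_1$.
Since $(B_j+I)(\sigma x-x)=\lambda_\sigma e_1$, the stars of $x$ and $\sigma x$
are disjoint.
If neither point is a defect, then $I(x)$ and $I(\sigma x)$ are disjoint.
Otherwise an endpoint of one would be interior to the other, and $u_1(x)$ and
$u_j(\sigma x)$ would be in the cache together.

Let $x'\in Q_1$ be adjacent to $x$, and let none of $x,x',\sigma x,\sigma x'$ be a
defect.
The columns of $B_j$ have $\ell_1$-norm at most 2, so the stars of $\sigma x$ and
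$\sigma x'$ meet.
Thus there are times $\tau\in I(x)\cap I(x')$ and
$\tau'\in I(\sigma x)\cap I(\sigma x')$.
Both $t(\sigma x)-t(x)$ and $t(\sigma x')-t(x')$ have the sign of $\tau'-\tau$.

It follows that the sign of $t(\sigma x)-t(x)$ changes across at most $4d|Z|$
edges of $Q_1$.
By (\ref{eq:iso}) it equals a fixed $\varepsilon_\sigma=\pm1$ except at $Cb|Z|$
points.
A row of $Q_1$, that is, a line parallel to $e_1$, which contains an exceptional
point either contains a change of sign or is wholly exceptional.
So at most $C|Z|$ rows contain an exceptional point for any of the three maps.

\medskip\noindent\textit{Step c: the directions are inconsistent.}
The three maps permute the lines parallel to $e_1$.
If $|Z|<cb^{d-1}$, some row $X$ of $Q_0$ therefore has no exceptional point in
any of its images under products of at most six maps.
Applying $\sigma$ twice gives
\[
\varepsilon_\sigma\bigl(t(x+\lambda_\sigma e_1)-t(x)\bigr)>0\qquad(x\in X).
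\]
Suppose that $\varepsilon_\sigma=1$ and $\varepsilon_{\sigma'}=-1$, and let $x$
maximize $t$ on $X$.
One of the points $x+\lambda_\sigma e_1$ and $x-\lambda_{\sigma'}e_1$ lies in $X$
and has a larger value of $t$, which is impossible.
So the three signs have a common value $\varepsilon$.
Then $\varepsilon t$ also increases on $X$ under $(\alpha\beta\gamma)^2$.
By (\ref{eq:back}) it increases both under a translation to the right and under a
translation to the left.
One of them keeps the maximum point of $\varepsilon t$ inside $X$, a
contradiction.
\end{proof}

\section{A lower bound for caches with fewer than $d$ ways}\label{sec:lru}
With two or more ways, conflicting words can share a set, and the ordering
argument above fails. We replace it by an argument about the rank of a map.

\begin{theorem}\label{th:lru}
Let $2\le a<d$, let $M$ be a power of two, and let $K$ contain
$K_0=\{-2,\dots,2\}^d$.
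Every grid carries $ad+1$ favorable arrays such that, for all offsets and every
schedule, an LRU cache incurs
\[
\rho\ge c\,|G|\,S^{-\frac1{d-1}+\delta},\qquad
\delta=\frac1{d(d-1)(4a(d-1)+1)} .
\]
\end{theorem}

The proof takes up the rest of this section.
For each of $a+1$ arrays we count the computed points that fall on a given cache
location.
If defects are rare, the differences of these counts are close to a linear map
of rank $a$.
But only $a$ arrays can be active at one location, which forces the rank to be
smaller than $a$ at most points.

\medskip\noindent\textit{Step a: the arrays and the scales.}
Let $u_1$ have type $B_1=I$. For $1\le k\le d$ and $2\le l\le a+1$ let $u_{kl}$
have type
\[
B_{kl}x=x-2x_le_k .
\]
These matrices are congruent to $I$ modulo 2 and satisfy
Lemma \ref{le:type}(ii). They map $\{0,1\}^d$ into $K_0$.
The $k$th \textit{family} consists of the $a+1$ arrays
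$u_1,u_{k2},\dots,u_{k,a+1}$.

We now also call $x$ a defect if $\phi_i(x)=\phi_j(x')$ for two different arrays
of one family and some $x'$ with $|x-x'|\le2r$.
This condition confines $\phi_i(x)-\phi_j(x)$ to $(4r+1)^d$ residues.
Some coordinate of $x$ enters $\phi_i-\phi_j$ with coefficient $\pm2b^{k-1}$, which is
twice an odd number.
So there are at most $w\rho+C|G|/M$ defects in all.

Let $C_*$ be a large constant, to be chosen last. The other constants in Steps
a--f do not depend on it. Put
\[
\ell=\lceil C_*M^{\frac1{d-1}-\delta}\rceil,\quad
\kappa=\frac{\ell^{d-1}}M,\quad \eta=\Bigl(\frac b\ell\Bigr)^{1/4},\quad
\Lambda=\Bigl\lceil\frac b\eta\Bigr\rceil,\quad
s=\Bigl\lceil\frac b{\eta^3}\Bigr\rceil .
\]
Both $\kappa$ and $\eta$ tend to zero as $M$ grows.
Since $\frac1{d-1}-\delta=\frac{4a+1/d}{4a(d-1)+1}$, we have
\begin{equation}\label{eq:scales}
\kappa^a\ge C_*\eta,\qquad b\le\eta\Lambda,\qquad \Lambda\le2\eta^2s,\qquad
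s\le2\eta\ell .
\end{equation}
We claim that, for a small constant $\epsilon$, every cube $Q\subset R$ of side
$\ell$ contains more than $\epsilon\ell^{d-1}$ defects.
This gives $w\rho+C|G|/M\ge c|G|/\ell$, and hence the theorem, because
$\ell=o(M)$.
So suppose that $|Z|\le\epsilon\ell^{d-1}$.
We shall derive $\kappa^a\le C\eta$, which contradicts (\ref{eq:scales}).

Write $A_\tau=\{x\in Q:t(x)\le\tau\}$.
The cache enters the proof only through the following two facts.
\begin{itemize}
\item[(A)] For each family, residue $\zeta$ and integer $\tau$, there are at most
$a$ pairs $(i,x)$ with $u_i$ in the family, $x\in Q\setminus Z$,
$\phi_i(x)=\zeta$ and $\tau\in I(x)$.
\item[(B)] If $x\in Q\setminus Z$, at most $C$ points $x'\in Q$ satisfy
$\phi_1(x')=\phi_1(x)$ and $t(x')\in I(x)$.
\end{itemize}
For (A), each of the words $u_i(x)$ is either read in step $\tau$ or stays in the
cache throughout that step.
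At most one of them is read, because the arrays are favorable and the points are
not defects.
So at some moment they are all in the cache, in distinct lines of one set.
For (B), the line of $u_1(x)$ is accessed at most $w|K|$ times and is fetched
only once.
Under LRU, fewer than $a$ other lines of its set are accessed between two
consecutive accesses.
Step $t(x')$ reads $u_1(x')$, and these words lie in distinct lines of that set.

If an edge $\{x,x+e_k\}$ of $Q$ belongs to $\partial A_\tau$, then $\tau\in I(x)$.
Hence (A) gives
\begin{equation}\label{eq:front}
|\partial A_\tau|\le d(aM+|Z|)\le CM .
\end{equation}

\medskip\noindent\textit{Step b: the computed points are spread evenly over the cache.}

\begin{lemma}\label{le:even}
Let $\omega:\Z^d\to[-1,1]$ satisfy $\sum_{x,k}|\omega(x+e_k)-\omega(x)|\le CM$.
For any one of the arrays $u_i$, let $N(\zeta,\tau)$ be the sum of $\omega(x)$
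over all $x\in A_\tau$ with $\phi_i(x)=\zeta$.
There are functions $\Gamma$ and $E$ on the residues, with mean values at most
$C$ and $Cb$, such that for all $\zeta$, $\tau$ and $k$
\[
|N(\zeta+\chi(e_k),\tau)-N(\zeta,\tau)|\le\Gamma(\zeta),\qquad
\Bigl|N(\zeta,\tau)-\frac1M\sum_{x\in A_\tau}\omega(x)\Bigr|\le E(\zeta).
\]
\end{lemma}
\begin{proof}
Let $B$ be the type of $u_i$.
Let $Z^+$ consist of $Z$ and the points $x$ for which $x+K_0$ meets both $Q$ and
its complement. Then $|Z^+|\le C\ell^{d-1}\le CM$.
Translation by $Be_k\in K_0$ maps the points with $\phi_i=\zeta$ onto those with
$\phi_i=\zeta+\chi(e_k)$.
If exactly one of $x$ and $x+Be_k$ lies in $A_\tau$, then either $x\in Z^+$, or
$x\in Q\setminus Z$ and $\tau\in I(x)$.
By (A) the first inequality holds with
\[
\Gamma(\zeta)=a+\sum_{\phi_i(x)=\zeta}
\Bigl(1_{Z^+}(x)+\sum_k|\omega(x+Be_k)-\omega(x)|\Bigr),
\]
whose mean is at most $C$.
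By Lemma \ref{le:type}(i), every residue $\zeta'$ is a sum of at most $2db$ terms
$\chi(e_k)$.
So $|N(\zeta+\zeta',\tau)-N(\zeta,\tau)|$ is bounded by a sum of at most $2db$
translates of $\Gamma$, which do not depend on $\tau$.
Averaging over $\zeta'$ gives $E$.
\end{proof}

\medskip\noindent\textit{Step c: small blocks are computed quickly.}
Starting from a corner of $Q$, divide $\R^d$ into half-open cubic
\textit{blocks} of side $s$.
For a block $D$, let $D^*$ be the set of integer points in the concentric
half-open cube of side $7s$.
The blocks with $D^*\subset Q$ fill a cube $Q'$ of side $\ell-O(s)$.
Such a block is \textit{good} if $|D^*\cap Z|\le\epsilon_1s^{d-1}$, where
$\epsilon_1$ is a small constant.
It is \textit{open at time} $\tau$ if $D^*\cap A_\tau$ and $D^*\setminus A_\tau$
each have at least $s^d/4$ points.

\begin{lemma}\label{le:quick}
A good block is open at no more than $CsM$ integer times.
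\end{lemma}
\begin{proof}
Apply Lemma \ref{le:even} to $u_1$ with $\omega=1$, and put
$J(x)=N(\phi_1(x),t(x))$. Then $|J(x)-t(x)/M|\le E(\phi_1(x))$.
By Lemma \ref{le:type}(i) and Markov's inequality, this is at most $C_1b$ at all
but $s^d/8$ points of $D^*$, for some constant $C_1$.
For an edge $\{x,x+e_k\}$ of $D^*$ with $x\notin Z$, both $t(x)$ and $t(x+e_k)$
lie in $I(x)$. So Lemma \ref{le:even} and (B) give
\[
|J(x+e_k)-J(x)|\le\Gamma(\phi_1(x))+C .
\]
The sum of these differences over all such edges is at most $Cs^d$.

Let $D$ be open at times $\tau_1<\tau_2$, and let
$\tau_1/M+C_1b\le\mu\le\tau_2/M-C_1b$.
Then $\{J\le\mu\}$ and $\{J>\mu\}$ each contain at least $s^d/8$ points of $D^*$.
By (\ref{eq:iso}) they are joined by at least $c_1s^{d-1}$ edges, for some
constant $c_1$.
With $\epsilon_1=c_1/(2d)$, at least half of these edges have $x\notin Z$.
Integration over $\mu$ gives
\[
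\bigl((\tau_2-\tau_1)/M-2C_1b\bigr)\,c_1s^{d-1}/2\le Cs^d .
\]
Since $b\le s$, this proves the lemma.
\end{proof}

\medskip\noindent\textit{Step d: a large piece of the front with few defects.}
Let $\psi(x)=\prod_k\cos^2(\pi x_k/2s)$ for $|x|\le s$, and $\psi(x)=0$
otherwise.
Then $\sum_{x\in\Z^d}\psi(x-\nu)=\int\psi=s^d$ for every $\nu\in\R^d$.
Also $|\nabla\psi|\le C\sqrt\psi/s$, and $\nabla\psi$ has Lipschitz constant
$C/s^2$. For $\nu\in Q'$ put
\[
m_\tau(\nu)=s^{-d}\sum_{x\in A_\tau}\psi(x-\nu).
\]
We have $0\le m_\tau\le1$ and $|\nabla m_\tau|\le C/s$.
If $1/4<m_\tau(\nu)<3/4$, the block containing $\nu$ is open at time $\tau$.

On a block $D$ we have
$m_\tau(1-m_\tau)\le s^{-2d}|D^*\cap A_\tau|\,|D^*\setminus A_\tau|$.
Apply (\ref{eq:iso}) in each $D^*$, sum over the blocks, and use
(\ref{eq:front}). This gives
\[
\int_{Q'}m_\tau(1-m_\tau)\le CsM\le C\frac\eta\kappa\,\ell^d=o(\ell^d),
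\]
where the last step uses (\ref{eq:scales}) and $a\ge2$.
Moreover $\int_{Q'}m_\tau=\tau+o(\ell^d)$.
For $\ell^d/3\le\tau\le2\ell^d/3$, the sets $\{m_\tau\le1/4\}$ and
$\{m_\tau\ge3/4\}$ therefore have measure at least $\ell^d/4$ each.
The Poincar\'e inequality in $Q'$, applied to $m_\tau$ truncated at $1/4$ and
$3/4$, shows that
\begin{equation}\label{eq:gradient}
\int_{\{1/4<m_\tau<3/4\}}|\nabla m_\tau|\ge c\,\ell^{d-1}.
\end{equation}
At most $C|Z|/s^{d-1}$ blocks of $Q'$ fail to be good, and they contribute at
most $C|Z|$ to this integral.
We fix $\epsilon$ so small that the good blocks contribute at least half of the
bound.

Let $Y_\tau$ be the union of the sets $D^*$ over the good blocks that are open at
time $\tau$.
By Lemma \ref{le:quick}, each point belongs to $Y_\tau$ for at most $CsM$ values
of $\tau$.
Hence there is an integer $\tau_0\in[\ell^d/3,2\ell^d/3]$ for which
$Y=Y_{\tau_0}$ satisfies
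\begin{equation}\label{eq:Y}
|Y|\le CsM,\qquad |Y\cap Z|\le CsM|Z|/\ell^d\le C\eta M .
\end{equation}
Take the points of good blocks at which $1/4<m_{\tau_0}<3/4$.
Sort them by the index and the sign of the largest component of
$\nabla m_{\tau_0}$.
By (\ref{eq:gradient}), one of these $2d$ classes, a set $U$ with index $k$,
satisfies $|\int_U\partial_km_{\tau_0}|\ge c\ell^{d-1}$.
In particular $U$ has measure at least $cs\ell^{d-1}=c\kappa sM$.
Every integer point within distance $2s$ of $U$ lies in $Y$. Put
\[
\theta(x)=s^{-d}\int_U\psi(x-\nu)\,d\nu .
\]
Then $0\le\theta\le1$, and $\theta$ vanishes at distance $s$ or more from $U$.
Its gradient has Lipschitz constant $C/s^2$, and
$|\nabla\theta|\le C\sqrt\theta/s$ by the Cauchy--Schwarz inequality. Define
\[
V(\tau)=\frac1M\sum_{x\in A_\tau}\theta(x)=\frac1M\int_Um_\tau,\qquad
\xi(\tau)=-\frac1M\sum_{x\in A_\tau}\nabla\theta(x)=\frac1M\int_U\nabla m_\tau,
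\]
and interpolate linearly between integer times.
The choice of $U$ and (\ref{eq:Y}) give
\begin{gather}
|\xi_k(\tau_0)|\ge c\kappa,\qquad|\xi(\tau)|\le C,\qquad\xi(\ell^d)=0,
\label{eq:xi}\\
V(\tau_0)\ge c\kappa s,\qquad V(\ell^d)-V(\tau_0)\ge c\kappa s .\label{eq:V}
\end{gather}
Applying the Cauchy--Schwarz inequality to the points of $Y$ computed between
$\tau_0$ and $\tau$, we also get
\begin{equation}\label{eq:drift}
|\xi(\tau)-\xi(\tau_0)|\le\frac C{sM}\sqrt{|Y|\,M\,|V(\tau)-V(\tau_0)|}
\le C\sqrt{\frac{|V(\tau)-V(\tau_0)|}s}.
\end{equation}

\medskip\noindent\textit{Step e: the counting functions are nearly linear.}
From now on we use only the $k$th family, and write $\phi_l,B_l$ for
$\phi_{kl},B_{kl}$.
For $1\le j\le a+1$, integer $y\in[0,\Lambda]^d$ and integer
$\tau\in[0,\ell^d]$, put
\begin{equation}\label{eq:F}
F_j(y,\tau)=\sum_{v:\ \phi_j(v)=0}\theta(v)\,1_{A_\tau}(v+B_jy).
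\end{equation}
Extend each term multilinearly to real $(y,\tau)$.
For integer $y$ and $\theta(v)>0$, the point $x=v+B_jy$ has $\phi_j(x)=\chi(y)$.
It lies in $Y$, since $|B_jy|\le3\Lambda\le s$.
By Taylor's formula, for every integer point $x$,
\[
\theta(x-B_jy)=\theta(x)-\nabla\theta(x)\cdot B_jy+O(\Lambda^2/s^2)\,1_Y(x).
\]
We sum this over the points $x\in A_\tau$ with $\phi_j(x)=\chi(y)$.
Lemma \ref{le:even} applies to $\theta$ and to the components of
$cs\nabla\theta$, because their total variation is at most $C|Y|/s\le CM$.
The remainder is bounded, for all $\tau$, by a function of $\chi(y)$ with mean
at most $C\Lambda^2|Y|/(s^2M)\le C\Lambda^2/s$.
By Lemma \ref{le:type}(i), means over the residues bound means over $y$, up to a
constant.
Using (\ref{eq:scales}) we obtain, for all $j$ and $\tau$,
\begin{equation}\label{eq:linear}
|F_j(y,\tau)-V(\tau)-\xi(\tau)\cdot B_jy|\le\mathcal E(y),\qquad
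\operatorname{mean}\mathcal E\le C\eta\Lambda .
\end{equation}
Multilinear interpolation extends (\ref{eq:linear}) to real $y$ and $\tau$.

The sum $F=\sum_jF_j$ vanishes at $\tau=0$ and is continuous and nondecreasing in
$\tau$.
At $\tau=\ell^d$ it does not depend on $y$, so by (\ref{eq:xi}) and
(\ref{eq:linear}) it equals $(a+1)V(\ell^d)+O(\eta\Lambda)$.
Since $\kappa s/(\eta\Lambda)\to\infty$, (\ref{eq:V}) allows us to choose a level
$\mu$ with
\[
0<\mu<F(y,\ell^d),\qquad|\mu-(a+1)V(\tau_0)|\le1 .
\]
We avoid the finitely many levels at which some $F(\cdot,\tau)$, with $\tau$ an
integer, is constant on a unit cell.
Let $\tau(y)$ be the least solution of $F(y,\tau)=\mu$, and put
\[
T_j(y)=F_j(y,\tau(y)),\qquad h_l=T_l-T_1\quad(2\le l\le a+1).
\]
Summing (\ref{eq:linear}) over $j$ gives
$|V(\tau(y))-V(\tau_0)|\le\mathcal E(y)+C\Lambda$.
By (\ref{eq:drift}) and the concavity of the square root, the mean of
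$|\xi(\tau(y))-\xi(\tau_0)|$ is at most $C\sqrt{\Lambda/s}\le C\eta$.
Since $\xi\cdot(B_l-B_1)y=-2\xi_ky_l$, we conclude that
\begin{equation}\label{eq:close}
\operatorname{mean}\,|h_l(y)+2\xi_k(\tau_0)\,y_l|\le C\eta\Lambda .
\end{equation}

\medskip\noindent\textit{Step f: the rank is too small.}
For integer $y$, let $\Theta(y)$ be the number of pairs $(j,x)$ with
$x\in Y\cap Z$ and $\phi_j(x)=\chi(y)$.
By (\ref{eq:Y}) and Lemma \ref{le:type}(i), its mean is at most $C\eta$.
Consider a cell $(y+[0,1]^d)\times[\tau-1,\tau]$ with integer $y$ and $\tau$.
Because $B_j\{0,1\}^d\subset K_0$, the term $v$ of (\ref{eq:F}) is constant on
this cell unless $\theta(v)>0$ and $\tau\in I(v+B_jy)$.
By (A), at most $a+\Theta(y)$ terms in all of $F_1,\dots,F_{a+1}$ together are
nonconstant on the cell.

For any real $y',y''$ the differences $F_j(y'',\tau(y''))-F_j(y'',\tau(y'))$
have a common sign, and their sum is $F(y',\tau(y'))-F(y'',\tau(y'))$. Therefore
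\[
\sum_j|T_j(y'')-T_j(y')|\le2\sum_j|F_j(y'',\tau(y'))-F_j(y',\tau(y'))| .
\]
So $h=(h_2,\dots,h_{a+1})$ is Lipschitz, and its derivative satisfies
$|Dh|\le C(1+\Theta(y))$ on $y+[0,1]^d$.

Suppose that $\Theta(y)=0$.
By the choice of $\mu$, for almost every $y'\in y+[0,1]^d$ there is an integer
$\tau$ with $F(y',\tau-1)<\mu<F(y',\tau)$.
These inequalities persist near $y'$, so $\tau(\cdot)$ stays in $(\tau-1,\tau)$
there.
At most $a$ terms vary on this cell, so one of the $a+1$ functions $T_j$ is
constant near $y'$. Their sum is constant too.
Hence $(T_1,\dots,T_{a+1})$, and with it $h$, has a derivative of rank less
than $a$ at almost every such point.

We can now apply Lemma \ref{le:minor} of Appendix A to $h(\Lambda y)/\Lambda$.
The exceptional set consists of the rescaled cells with $\Theta\ge1$.
With (\ref{eq:close}), the lemma gives $|\xi_k(\tau_0)|^a\le C\eta$.
By (\ref{eq:xi}) we get $\kappa^a\le C\eta$, which contradicts
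(\ref{eq:scales}) when $C_*$ is large. This proves Theorem \ref{th:lru}. \qed

\section{An upper bound. Front bending algorithm}\label{sec:upper}
We now show that Theorem \ref{th:direct} is tight and that
Theorem \ref{th:lru} does not extend to $a=d$.
Here $M$ need not be a power of two.

\begin{theorem}\label{th:upper}
For any stencil and any $p$ favorable arrays, there are offsets and a schedule
for which an LRU cache incurs
\begin{itemize}
\item[\rm(i)] $\rho\le C|G|\,S^{-a/(a(d-1)+1)}$, for every $a\ge1$;
\item[\rm(ii)] $\rho\le C|G|\,S^{-1/(d-1)}$, if $a\ge d$.
\end{itemize}
\end{theorem}

As in \cite{FV}, we sweep a front through pencils.
Part (i) uses a plane front and random offsets, in the manner of \cite{MS}.
For part (ii) we bend the front by random delays, chosen with the local lemma
\cite{EL}. The use of the local lemma to choose delays comes from packet
scheduling \cite{LMR}.

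Write $x=(x_1,y)$ with $y\in\Z^{d-1}$.
\textit{Row} $(i,y)$ consists of the words $u_i(x_1,y)$ with $(x_1,y)\in G$.
Distances between residues are measured in $\R/M\Z$.
First we tilt the front, by an averaging argument standard in the geometry of
numbers, so that no array interferes with itself.

\begin{lemma}\label{le:tilt}
For every constant $H$ there are $c>0$ and $\vartheta\in[0,1]^{d-1}$ such that
the \textit{base phases} $\phi_i(0,y)+\vartheta\cdot y$ of two rows $(i,y)$ and
$(i,y')$ of the same array are more than $H$ apart whenever
$0<|y-y'|\le cM^{1/(d-1)}$.
\end{lemma}
\begin{proof}
Put $T_0=cM^{1/(d-1)}$.
A slope $\vartheta$ fails only if some $L_i$ contains a vector $(x_1,y)$ with
$0<|y|\le T_0$ and $|x_1-\vartheta\cdot y|\le H$.
Let $T=T_0,T_0/2,\dots$, and consider the vectors with $T/2<|y|\le T$.
They have norm at most $(d+H)T$.
Points of $L_i$ are at least $(M/f)^{1/d}$ apart, so at most $CT^d/M$ nonzero
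ones have such a norm.
Each excludes a set of slopes of measure at most $4H/T$.
The total excluded measure is at most $CT_0^{d-1}/M$, which is less than 1 for
small $c$.
\end{proof}

Divide $\Z^{d-1}$ into cubes $P$ of side $W$, where $W+2r\le cM^{1/(d-1)}$.
For each cube choose a function $F$ with $|F(y)-F(y')|\le2d|y-y'|$.
The algorithm follows. Points outside $R$ are skipped.
\begin{alltt}
   do   P = first cube, last cube
     do   k = kmin, kmax
       do   y in P
         compute q at (k + floor(F(y)), y)
       end do
     end do
   end do
\end{alltt}
We call the work done for one $P$ a \textit{pencil}, and the work done for one
$k$ a \textit{stage}. The limits of $k$ are chosen to cover the pencil.
The rows of the pencil are those with $y$ within distance $r$ of $P$.
The \textit{phase} of such a row is $\Phi(i,y)=\phi_i(0,y)+F(y)$.
Put $r'=2dr+r+1$ and $\Delta=4r'+2w$.
A row is \textit{crowded} if at least $a$ other rows of the pencil have phases
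within $\Delta$ of its own.

\begin{lemma}\label{le:crowd}
If the pencils have $N$ crowded rows in all, then $\rho\le C(|G|/W+g_1N)$.
\end{lemma}
\begin{proof}
A word read from row $(i,y)$ in stage $k$ has $|x_1-k-F(y)|\le r'$.
So its address is within $r'$ of $\Phi(i,y)+k$, modulo $M$.
Consider a line that meets only one row, where this row is not crowded and
belongs to only one pencil.
The stages in which the line is read differ by at most $2r'+w$.
Any other line of its set that is read in the meantime is read from a row whose
phase is within $\Delta$.
The words read from one row during these stages span at most $\Delta$ addresses,
so they meet at most one line of the set.
Thus the row itself supplies no other line, and the other rows supply fewer than
$a$. The line is not evicted before its last use.

The other lines meet a crowded row, a row shared by two pencils, or the end of a
row. They number at most $C(g_1N+|G|/W+|G|/g_1)$.
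Each is accessed at most $w|K|$ times, and $W\le g_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The pencils have at most $C|G|/g_1$ rows in all.
Choose the offsets independently and uniformly modulo $M$.

(i) Take $H=2\Delta$, $F(y)=\vartheta\cdot y$ and
$W=\lfloor cM^{a/(a(d-1)+1)}\rfloor$.
By Lemma \ref{le:tilt}, the rows that crowd a given row belong to different
arrays, all other than its own.
Given the offset of its own array, each other array supplies such a row with
probability at most $CW^{d-1}/M$, independently.
So the row is crowded with probability at most $C(W^{d-1}/M)^a\le C/W$.
Lemma \ref{le:crowd} gives the bound for some choice of offsets.

(ii) Let $h\ge2\Delta$ be a large integer constant.
Take $H=4h$ and $W=\lfloor cM^{1/(d-1)}\rfloor$.
Two rows of a pencil are \textit{rivals} if their base phases are within $2h$.
By Lemma \ref{le:tilt}, a row has no rival in its own array and at most one in
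each other array.
A row $(i,y)$ is \textit{exceptional} if it has a rival $(j,y')$ with
$|y-y'|<2h$. This has probability at most $Ch^d/M$.
Fix offsets for which there are at most $Ch^d|G|/(g_1M)$ exceptional rows in all.

Now consider one pencil.
Give the nodes of $h\Z^{d-1}$ independent values, uniform in $[0,h]$, and let
$X(y)$ be their multilinear interpolant.
Put $F(y)=\vartheta\cdot y+X(y)$, which has the required Lipschitz bound.
The value $X(y)$ depends only on the nodes at distance less than $h$ from $y$.
One of them has weight at least $2^{1-d}$, so $X(y)$ has a density bounded by
$2^{d-1}/h$.

A \textit{cluster} is a set of $d+1$ mutually rival rows whose positions $y$ are
pairwise at least $2h$ apart.
It \textit{collapses} if its phases are pairwise within $2\Delta$.
The $d+1$ values of $X$ on a cluster are independent, so it collapses with
probability at most
\[
\pi_0=(2^{d+1}\Delta/h)^d .
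\]
A row lies in at most $2^p$ clusters.
So a cluster shares nodes with at most
\[
D_0=(d+1)\,p\,2^p(4h)^{d-1}
\]
others.
The local lemma \cite{EL} states that if each of finitely many events has
probability at most $\pi_0$ and is mutually independent of all but $D_0$ of the
others, and if $4\pi_0D_0\le1$, then with positive probability none occurs.
Here $\pi_0D_0=O(1/h)$.
So for a constant $h$ depending only on $d,p,\Delta$, we can fix $X$ so that no
cluster collapses.

Since $a\ge d$, a crowded row belongs to a set of $d+1$ rows whose phases are
pairwise within $2\Delta$.
Their base phases are pairwise within $2\Delta+h\le2h$, so they are mutual rivals.
They cannot form a cluster, so two of them are exceptional.
Thus every crowded row is exceptional or is a rival of an exceptional row.
This gives $N\le C|G|/(g_1M)$, and Lemma \ref{le:crowd} completes the proof.
\end{proof}

For comparison, suppose that all arrays have the same sizes.
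Take $o_i\equiv2i\Delta$, $H=2(p+1)\Delta$ and $F(y)=\vartheta\cdot y$, so that
the offsets separate the arrays as in \cite{FV,MA}.
Then any two phases in a pencil differ by more than $\Delta$, and
Lemma \ref{le:crowd} gives the ideal rate even for $a=1$.
So the losses in Theorems \ref{th:direct} and \ref{th:lru} are caused by the
difference in sizes. They disappear if all arrays can be reallocated with the
same favorable sizes.

\section{Conclusions and future work}
For favorable column-major arrays of arbitrary sizes, with free offsets and a
free schedule, the worst-case rate of replacement misses in a direct-mapped
cache has order $S^{-1/d}$.
The least associativity at which an LRU cache attains the ideal rate for all
fixed stencils and all fixed numbers of such arrays is $d$.
In three dimensions, for example, two ways are not enough and three are.
These statements are asymptotic in $S$. We have not optimized the constants or
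made measurements.

For $2\le a<d$ the exact exponent remains open.
For $d=3$ and $a=2$ our bounds on the rate are $S^{-1/2+1/102}$ and $S^{-2/5}$.
The proof of Theorem \ref{th:lru} uses LRU, through fact (B), and it uses the box
stencil.
We do not know whether the threshold is the same for optimal offline
replacement or for the star stencil.
Finally, the sizes in our examples differ by amounts that grow with $S$.
It would be useful to find the optimal rate for staggered arrays, whose sizes
differ by one.

\section*{Appendix A: Minors of a nearly linear map}
The following lemma is a quantitative form of the weak continuity of minors.
Its proof by Lipschitz truncation is a known device in the calculus of
variations \cite{AF,ZHANG}.

\begin{lemma}\label{le:minor}
Let $a<d$, let $h=(h_2,\dots,h_{a+1})$ be a Lipschitz map from $[0,1]^d$ to
$\R^a$, and let $|\lambda|\le C$.
Suppose that almost everywhere outside a measurable set $X$ we have $|Dh|\le C$ and
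$\operatorname{rank}Dh<a$, and that
\[
\int_X(1+|Dh|)\le C\eta,\qquad\int|h_l-\lambda y_l|\le C\eta\quad(2\le l\le a+1).
\]
Then $|\lambda|^a\le C'\eta$, where $C'$ depends only on $C$ and $d$.
\end{lemma}
\begin{proof}
We use Proposition A.1 of \cite{FJM} with exponent 1.
For $h\in W^{1,1}$ on the unit cube and $T>0$, it gives a map $\tilde h$ with
\[
|D\tilde h|\le C_0T,\qquad
\int|D\tilde h-Dh|\le C_0\int_{\{|Dh|>T\}}|Dh|,
\]
where $C_0$ depends only on the dimensions.
Take $T$ to be the bound on $|Dh|$ outside $X$.
Then $D\tilde h$ is bounded and $\int|D\tilde h-Dh|=O(\eta)$.
By the Poincar\'e inequality we may add a constant to $\tilde h$ so that
$\int|\tilde h_l-\lambda y_l|=O(\eta)$.

Let $J$ be the Jacobian determinant of $\tilde h$ with respect to
$y_2,\dots,y_{a+1}$. It is bounded.
Outside $X$ the same minor of $Dh$ vanishes, so $|J|=O(|D\tilde h-Dh|)$ there.
Hence $\int|J|=O(\eta)$.

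Fix a smooth function $\varphi$ with compact support in the open cube and
integral 1.
In $\int\varphi J$, replace $\tilde h_l$ by $\lambda y_l$, for one $l$ at a time.
Each row of cofactors is bounded and has zero divergence in the sense of
distributions.
After an integration by parts, each replacement therefore changes the integral
by $O(\int|\tilde h_l-\lambda y_l|\,|\nabla\varphi|)=O(\eta)$.
At the end the integral equals $\lambda^a$.
\end{proof}

\section*{Appendix B: The existence of favorable arrays of a given type}
We prove Lemma \ref{le:type}.

\medskip\noindent\textit{Part (i).}
Suppose that $|x|<b$ and $\chi(x)=0$.
Then $|\sum_kb^{k-1}x_k|\le b^d-1<M$, so the sum is zero.
The first nonzero coordinate of $x$ would have to be divisible by $b$, so $x=0$.
Thus $\chi$ is injective on every cube of side $b$.
For large $M$ we have $M<(b+2)^d\le2b^d$, and the bound on the number of points
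follows.
The same inequality shows that every integer in $[0,M)$ has an expansion in base
$b$ with $d$ digits, the last of which is less than $2b$.

\medskip\noindent\textit{Part (ii).}
Put $m_k=\chi(B^{-1}e_k)$, so that $m_1=1$.
For $k<d$ the residue $m_k$ is odd, and hence invertible modulo $M$.
So we can choose $n_k\in[g_k,g_k+M)$ with $m_kn_k\equiv m_{k+1}$, and we put
$n_d=g_d$.
An array with these sizes and offset $o$ has $\phi(x)=o+\chi(B^{-1}x)$, which
gives (\ref{eq:type}).
A nonzero vector $x$ of its interference lattice has $|B^{-1}x|\ge b$, so
$|x|\ge b/3\ge(M/f)^{1/d}$ for $f=2\cdot3^d$.

\end{document}
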